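# ON PROBABILISTIC CONSTRAINTS WHOSE DISTRIBUTION FUNCTION IS CONCAVE IN EVERY k VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A joint probabilistic constraint asks that $m$ inequalities with random right hand sides $\xi_1,\dots,\xi_m$ hold simultaneously, except on an event of small probability $\varepsilon$. Let $F$ be the joint distribution function of the $\xi_i$. We consider the problem

$$
\begin{aligned}
&\min f(x)\\
&\text{subject to}\\
&F(g_1(x),\dots,g_m(x))\ge 1-\varepsilon,\qquad x\in X,
\end{aligned}\tag{1.1}
$$

where $0<\varepsilon<1$. We call $1-F(z)$ the *risk* of the point $z$. Fix an integer $k$ with $1\le k\le m-1$. The assumptions are as follows.

- **A.1.** The set $X$ is a convex polytope, $f$ is convex, and the $g_i$ are concave. The map $g=(g_1,\dots,g_m)$ takes $X$ into a rectangle $Z=I_1\times\dots\times I_m$, where the $I_i$ are nondegenerate closed intervals, finite or infinite.
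- **A.2.** The function $F$ is concave on every segment $[z,z']\subset Z$ such that $z\le z'$ and the endpoints differ in at most $k$ coordinates.

Put $D(\varepsilon)=\{z\in Z: F(z)\ge1-\varepsilon\}$. Prékopa [10, Theorem 1] proved that A.2 with $k=m-1$ makes $F$ quasi-concave in $Z$. Then $D(\varepsilon)$ and the feasible set of (1.1) are convex. Our purpose is to find how much of this theorem survives for smaller $k$.

Let $C(m,k)$ be the least number $C$ such that

$$
1-F(z)\le C\varepsilon\qquad\text{for all } z\in\operatorname{conv}D(\varepsilon),
$$

for every $\varepsilon$ and all $F,Z$ satisfying A.2. Equivalently, it is the least $C$ for which a convex set always fits between $D(\varepsilon)$ and $D(C\varepsilon)$. It therefore measures the worst-case loss of the best convex approximation to the constraint. Prékopa's theorem says that $C(m,m-1)=1$. Our main result, Theorem 2, is that for all $1\le k\le m-1$,

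$$
c\sqrt{m/k}-2\ \le\ C(m,k)\ \le\ c\sqrt{m/k}+3,\qquad c=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}\approx0.6382. \tag{1.2}
$$

We also prove the following.

- We find the largest possible risk on a segment with endpoints in $D(\varepsilon)$, for every $\varepsilon\le1/2$. It exceeds $\varepsilon$ as soon as $k\le m-2$, so the number $m-1$ in Prékopa's theorem cannot be lowered (Theorem 1).
- For $k=m-2$ and $\varepsilon\le 1/2$, deciding the feasibility of (1.1) is NP-hard, even for a fixed distribution and affine $g_i$ (Theorem 3).
- For $\varepsilon\le\sqrt{k/m}$, a method that knows $F$ and comes within $k/(32m)$ of the optimal cost using polynomially many (in $m/k$) evaluations of $f$ and $\nabla f$ must, on some instances, inflate the risk by a factor of order $\sqrt{(m/k)/\log(2m/k)}$ (Theorem 4).
- If only the one-dimensional marginal distribution functions are concave, the worst factor on the convex hull lies between $\lfloor\sqrt m\rfloor$ and $\sqrt m$ (Theorem 5).

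The main convexity theorems obtained after [10] rest on hypotheses about the whole joint law: log-concavity and its relatives [11], [1], normality [12], independence [4], or elliptical and copula structure [6]. Without such structure, the standard tool is Bonferroni's inequality (see [8]). It loses a factor $m$, or a factor of order $m/k$ when applied to groups of $k$ constraints. We know of no better earlier bound under A.2, and of no earlier lower bound.

Square-root ratios are familiar in discrete problems on unions and submodular functions. The closest results are the $2\sqrt m$-approximation for Minimum $p$-Union [2] and the bounds of Svitkina and Fleischer [13]. These involve no concavity parameter and do not give (1.2).

## 2 Preliminary Lemmas

It is convenient to reflect and normalize the risk. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Let $W$ be a compact rectangle with nonempty interior. A continuous function $h:W\to[0,\infty)$ is called *admissible* if

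- it is nondecreasing in each variable;
- it is submodular, i.e., $h(t\vee t')+h(t\wedge t')\le h(t)+h(t')$;
- it is convex on every segment $[t,t']$ with $t\le t'$ whose endpoints differ in at most $k$ coordinates.

**LEMMA 1** *Under A.2, the function $h(t)=(1-F(-t))/\varepsilon$ is admissible on every such $W\subset -Z$. Every admissible function is a uniform limit of smooth admissible functions.*

PROOF. Let $A=\{\xi\le z\}$ and $A'=\{\xi\le z'\}$. Then $F(z\wedge z')=\mathbf P(A\cap A')$ and $F(z\vee z')\ge\mathbf P(A\cup A')$, which gives submodularity of $h$. In each variable, $F$ is nondecreasing, right continuous and concave, so it is separately continuous on $Z$. A monotone, separately continuous function is jointly continuous. The other properties are immediate.

For the second assertion, let $V$ have a smooth density supported in the interior of $W$. The functions $\mathbf E\,h((1-\delta)t+\delta V)$ are smooth and admissible, and they tend to $h$ uniformly as $\delta\downarrow0$. □

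Our upper bounds will say that $h\le1$ at finitely many points implies $h\le C$ at a convex combination of them. By Lemma 1 and a rescaling, it suffices to prove such statements for smooth $h$. For smooth $h$, submodularity means that $\partial_ih$ is nonincreasing in each variable other than $t_i$.

Let $o$ be the least point of $W$. For $u\in W$ and $S\subset\{1,\dots,m\}$, let $u^S$ agree with $u$ on $S$ and with $o$ elsewhere. The next lemma is the standard fractional subadditivity of submodular functions (see [3]).

**LEMMA 2** *Let $h$ be admissible and $0\le\tau\le1$. If a random set $S$ contains each index with probability at least $\tau$, then $\mathbf E\,h(u^S)\ge\tau h(u)$.*

PROOF. Put $d_i=h(u^{\{1,\dots,i\}})-h(u^{\{1,\dots,i-1\}})\ge0$. Adding the elements of $S$ in increasing order and using submodularity, we get $h(u^S)\ge h(o)+\sum_{i\in S}d_i$. Now take expectations, and use $\sum_i d_i=h(u)-h(o)$ and $h(o)\ge0$. □

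**LEMMA 3** *Let $h$ be smooth and admissible, and let $t,y\in W$ with $h(t)\le1$. For every index set $B$ with $|B|\le k$,*

$$
\sum_{i\in B}(t_i-y_i)_+\,\partial_ih(y)\le 1-h(t\wedge y). \tag{2.1}
$$

PROOF. Let $y'$ agree with $t\vee y$ on $B$ and with $y$ elsewhere. By convexity on $[y,y']$, the left hand side is at most $h(y')-h(y)$. By monotonicity and submodularity,

$$
h(y')-h(y)\le h(t\vee y)-h(y)\le h(t)-h(t\wedge y).\qquad\square
$$

## 3 Quasi-concavity and Its Failure Along Segments

Write $\nu(n)=\max(1,n/k)$. We first describe the distributions that give most of our lower bounds.

Let $B_1,\dots,B_N$ be disjoint nonempty subsets of $\{1,\dots,m\}$, called blocks, and put $k_j=\min(k,|B_j|)$. Take disjoint events $A_1,\dots,A_N$, each of probability $\alpha\le1/N$. On $A_j$, let the variables $\xi_i$, $i\in B_j$, be independent with distribution function $z^{1/k_j}$ on $[0,1]$. All values not specified in this way are drawn independently and uniformly from $[-1,0]$. The resulting law has a density, and

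$$
F(z)=1-N\alpha+\alpha\sum_{j=1}^N\ \prod_{i\in B_j}\min(z_i,1)^{1/k_j},\qquad z\ge0. \tag{3.1}
$$

A product of positive powers with total exponent at most 1 is concave and nondecreasing. Hence $F$ is concave in every $k$ variables on the nonnegative orthant, and A.2 holds there.

For $x\in[0,1]^N$, let $z(x)$ have coordinates $1-x_j$ on $B_j$ and $1$ outside the blocks. Then

$$
1-F(z(x))=\alpha\sum_{j=1}^N\Big[1-(1-x_j)^{\nu(|B_j|)}\Big]. \tag{3.2}
$$

The map $z(\cdot)$ is affine, and the image $z(e_j)$ of each unit vector has risk $\alpha$.

**THEOREM 1** *Suppose that A.2 holds, $z,z'\in D(\varepsilon)$ and $0<\lambda<1$. Then*

$$
1-F(\lambda z+(1-\lambda)z')\le\varepsilon\max_{1\le a\le m-1}\Big[2-(1-\lambda)^{\nu(a)}-\lambda^{\nu(m-a)}\Big]. \tag{3.3}
$$

*For all $m,k,\lambda$ and every $\varepsilon\le1/2$, equality holds for some distribution satisfying A.2 and some $z,z'\in D(\varepsilon)$. The maximum equals $1$ if $k=m-1$ and exceeds $1$ if $k\le m-2$.*

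PROOF. Let $h$ be smooth and admissible, with $h(t)\le1$ and $h(t')\le1$. The maximum in (3.3) is at least 1, so monotonicity settles the case where $t$ and $t'$ are comparable. Otherwise the number $a$ of indices with $t_i>t_i'$ lies between $1$ and $m-1$.

Put $u=t\wedge t'$, $y(\theta)=u+\theta(t-u)$ and $\beta(\theta)=1-h(y(\theta))$. Average (2.1) over all subsets of size $\min(a,k)$ of those $a$ indices. This gives

$$
-(1-\theta)\beta'(\theta)\le\nu(a)\beta(\theta).
$$

So $\beta(\theta)(1-\theta)^{-\nu(a)}$ is nondecreasing, and $y=y(\lambda)$ satisfies

$$
1-h(y)\ge(1-\lambda)^{\nu(a)}\beta(0).
$$

In the same way, $y'=u+(1-\lambda)(t'-u)$ satisfies $1-h(y')\ge\lambda^{\nu(m-a)}\beta(0)$. We have $y\wedge y'=u$ and $y\vee y'=\lambda t+(1-\lambda)t'$. Submodularity yields

$$
h(\lambda t+(1-\lambda)t')\le 1+\beta(0)\Big[1-(1-\lambda)^{\nu(a)}-\lambda^{\nu(m-a)}\Big].
$$

The bracket is nonnegative and $\beta(0)\le1$, which proves (3.3).

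For equality, take (3.1) with $\alpha=\varepsilon$ and two blocks of sizes $a$ and $m-a$, and put $x=(\lambda,1-\lambda)$ in (3.2). If $k=m-1$, all exponents in (3.3) equal 1. If $k\le m-2$, the choice $a=m-1$ gives a value greater than 1. □

**REMARK 1** The smallest counterexample is $F(z)=(z_1z_2+z_3)/2$ on $[0,1]^3$. It is affine in each variable. It equals $1/2$ at $(0,0,1)$ and at $(1,1,0)$, and $3/8$ at their midpoint.

## 4 Auxiliary Lemma for the Convex Hull

The factor in (3.3) is less than 2. Convex combinations of many points can be much worse, and the following lemma is what controls them. It is the source of the constant $c$.

The maximum defining $c$ in (1.2) is attained at the positive root $\sigma\approx1.2564$ of $e^\sigma=1+2\sigma$. Put $q=1-e^{-\sigma}$. Then

$$
c=q/\sqrt\sigma,\qquad e^\sigma=2\sigma/q. \tag{4.1}
$$

**LEMMA 4** *Let $\rho_1,\dots,\rho_n>0$ and $M=\frac1k\sum_i\rho_i$. Let $a_1,\dots,a_n$ be nonnegative continuous functions on $[0,1]$, and let $\beta$ be a nonnegative Lipschitz function. Suppose that almost everywhere*

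$$
\sum_{i\in B}a_i\le\beta\quad\text{whenever } |B|\le k,\qquad\qquad \beta'\le-\sum_i\frac{a_i}{\rho_i}. \tag{4.2}
$$

*Then*

$$
\int_0^1\sum_ia_i(\theta)\,d\theta\le\beta(0)\big(1+c\sqrt M\big). \tag{4.3}
$$

PROOF. The case $n=0$ is trivial. For $\eta\ge0$ define

$$
\psi(\eta)=\frac1k\sum_i\Big(1-\frac\eta{\rho_i}\Big)_+ .
$$

The vector with coordinates $(1-\eta/\rho_i)_+/\max(1,\psi(\eta))$ lies in $[0,1]^n$ and has sum at most $k$. It is therefore a convex combination of indicator vectors of sets of size at most $k$. By the first part of (4.2),

$$
\sum_ia_i\Big(1-\frac\eta{\rho_i}\Big)\le\beta\max(1,\psi(\eta)). \tag{4.4}
$$

The function $\psi$ is positive on $[0,\max\rho_i)$, and the integral of $1/\psi$ over this interval diverges. Choose $\eta_0<\max\rho_i$ such that

$$
\int_0^{\eta_0}\frac{d\eta}{\psi(\eta)}=1. \tag{4.5}
$$

The solution of $\eta'=-\psi(\eta)$, $\eta(0)=\eta_0$, then decreases to $\eta(1)=0$. By (4.2) and (4.4),

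$$
\sum_ia_i+(\eta\beta)'\le\sum_ia_i\Big(1-\frac\eta{\rho_i}\Big)-\psi(\eta)\beta\le\beta\le\beta(0).
$$

Integrating, we see that the left hand side of (4.3) is at most $\beta(0)(1+\eta_0)$.

It remains to prove $\eta_0\le c\sqrt M$. Let $\omega(s)=1/(1-qs)$ on $[0,1]$. From (4.1) and the identity $\omega^2-\omega=qs\omega^2$ we obtain

$$
\int_0^1\omega\,ds=\frac\sigma q,\qquad\int_0^1\omega^2\,ds=\frac{2\sigma}q,\qquad\int_0^1s\,\omega^2\,ds=\frac\sigma{q^2}.
$$

Consider

$$
J(\rho)=\frac1\rho\int_0^1\Big(1-\frac s\rho\Big)_+\omega(s)^2\,ds,\qquad\rho>0.
$$

For $\rho\ge1$ we have $J(\rho)=\sigma\big[1-(1-\frac1{q\rho})^2\big]\le\sigma$. For $\rho\le1$ we have $J(\rho)=\int_0^1(1-s)\omega(\rho s)^2ds\le J(1)$, because $\omega$ is increasing. Thus $J\le\sigma$ everywhere, and

$$
\int_0^1\psi(\eta_0s)\,\omega(s)^2\,ds=\frac1k\sum_i\frac{\rho_i}{\eta_0}J\Big(\frac{\rho_i}{\eta_0}\Big)\le\frac{\sigma M}{\eta_0}.
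$$

By (4.5), $\int_0^1ds/\psi(\eta_0s)=1/\eta_0$. The Cauchy–Schwarz inequality now gives

$$
\frac{\sigma^2}{q^2}=\Big(\int_0^1\omega\,ds\Big)^2\le\frac{\sigma M}{\eta_0^2},
$$

that is, $\eta_0\le c\sqrt M$. □

## 5 The Risk on the Convex Hull

**THEOREM 2** *For all $1\le k\le m-1$,*

$$
c\sqrt{\frac mk}-2\ \le\ C(m,k)\ \le\ \min\Big\{c\sqrt{\frac mk}+3,\ \frac m{k+1}\Big\}. \tag{5.1}
$$

*The lower bound remains valid if $\varepsilon$ is fixed at any value not exceeding $\sqrt{k/m}$.*

PROOF. Write $\kappa=c\sqrt{m/k}$.

*The lower bound.* Let $r=\lfloor\sqrt{m/(k\sigma)}\rfloor$. If $r=0$, then $\kappa<1$ and there is nothing to prove. Otherwise take (3.1) with $r$ blocks of size $n=\lfloor m/r\rfloor$ and $\alpha=\varepsilon$. This is allowed because $r\varepsilon\le1$.

The points $z(e_1),\dots,z(e_r)$ belong to $D(\varepsilon)$, and $n/(kr)\ge\sigma-1/r$. By (3.2), the risk of their average, divided by $\varepsilon$, is at least

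$$
r\Big[1-\Big(1-\frac1r\Big)^{n/k}\Big]\ge r\big[1-e^{-(\sigma-1/r)}\big]\ge rq-1\ge\kappa-2.
$$

*The upper bound $\kappa+3$.* Let $h$ be smooth and admissible. Let $T$ be a random point of $W$ with finitely many values, all satisfying $h(T)\le1$. We have to bound $h(\mathbf ET)$. We do this by following $h$ along a segment that starts at a vector of quantiles of $T$.

Put $\tau=2/(\kappa+4)$. Let $u_i$ be the largest value of $T_i$ with $\mathbf P(T_i\ge u_i)\ge\tau$. Then

$$
\mathbf P(T_i>u_i)\le\tau. \tag{5.2}
$$

For $S=\{i:T_i\ge u_i\}$ we have $T\wedge u\ge u^S$. So Lemma 2 gives

$$
\mathbf E\,h(T\wedge u)\ge\tau h(u). \tag{5.3}
$$

Define

$$
v_i=\mathbf E(T_i-u_i)_+,\qquad y(\theta)=u+\theta v,\qquad w_i(\theta)=v_i\,\partial_ih(y(\theta))\ge0 .
$$

The endpoint $y(1)=\mathbf E(T\vee u)$ lies in $W$ and dominates $\mathbf ET$. It is therefore enough to bound $H=h(y(1))$. From now on we omit indices with $v_i=0$.

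Fix a value $t$ of $T$ and put

$$
\rho_i=\frac{(t_i-u_i)_+}{v_i},\qquad a_i(\theta)=w_i(\theta)(\rho_i-\theta)_+,\qquad\beta(\theta)=1-h(t\wedge y(\theta))\in[0,1].
$$

Since $a_i=(t_i-y_i)_+\partial_ih(y)$, Lemma 3 gives the first condition in (4.2).

If $\rho_i>\theta$, the points $t\wedge y\le y$ have the same $i$-th coordinate. Submodularity then gives $\partial_ih(t\wedge y)\ge\partial_ih(y)$. Hence, for all but finitely many $\theta$,

$$
\beta'(\theta)=-\sum_{\rho_i>\theta}v_i\,\partial_ih(t\wedge y)\le-\sum_{\rho_i>\theta}w_i\le-\sum_{\rho_i>0}\frac{a_i}{\rho_i}.
$$

Lemma 4, applied to the indices with $\rho_i>0$, shows that

$$
\int_0^1\sum_iw_i(\theta)(\rho_i-\theta)_+\,d\theta\le\beta(0)\Big(1+c\sqrt{\tfrac1k\textstyle\sum_i\rho_i}\Big). \tag{5.4}
$$

Now take the expectation over $t=T$. The functions $w_i$ do not depend on $T$. Since $\mathbf E\rho_i=1$, (5.2) gives $\mathbf E(\rho_i-\theta)_+\ge1-\tau$. So the expectation of the left hand side of (5.4) is at least $(1-\tau)(H-h(u))$.

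Let $b=\mathbf E\beta(0)$. We have $\mathbf E\beta(0)^2\le b$ and $\mathbf E\sum_i\rho_i\le m$. By the Cauchy–Schwarz inequality, the expectation of the right hand side of (5.4) is at most

$$
b+\kappa\sqrt b\le b+\kappa(1+b)/2.
$$

By (5.3), $b\le1-\tau h(u)$. Together these estimates give

$$
(1-\tau)H\le1+\kappa+\Big(1-2\tau-\frac{\kappa\tau}2\Big)h(u).
$$

The coefficient of $h(u)$ vanishes by the choice of $\tau$. Therefore

$$
H\le\frac{(\kappa+1)(\kappa+4)}{\kappa+2}<\kappa+3 .
$$

*The upper bound $m/(k+1)$.* For $|S|=k+1$, the function $t\mapsto h(t^S)$ is an admissible function of $k+1$ variables. By the proof of Theorem 1 it is quasi-convex, so $h((\mathbf ET)^S)\le1$. Apply Lemma 2 with $S$ uniformly distributed among the sets of size $k+1$. □

**REMARK 2** For $k\le m-2$ we do not determine $C(m,k)$ exactly. We do obtain the order of $C(m,k)-1$ near Prékopa's case. Let $k\ge m/2$ and $d=(m-1-k)/k$. Theorem 1 with $a=m-1$ and $1-\lambda=1/e$, together with (5.1), gives

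$$
1+d/5\le C(m,k)\le1+d .
$$

**REMARK 3** Neither smoothness of $F$ nor passage to probabilities near 1 restores convexity. Let $G$ be a distribution function of the form (3.1), and let $\bar z=\sum_j\lambda_jz(e_j)$ be a convex combination with risk $\gamma\alpha$. Let $V$ have a smooth density supported in $[0,1]^m$, and put

$$
F(z)=\sum_{n\ge1}p_n\,\mathbf E\,G\Big(\frac{z+V}{n!}\Big),\qquad p_n=\frac1{(e-1)\,n!}.
$$

This is a $C^\infty$ distribution function satisfying A.2 on the nonnegative orthant. Consider the points $n!\,z(e_j)+(n-1)!\,\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The terms before the $n$-th contribute no risk there, and the later terms contribute $o(p_n)$. So these points have risk at most $p_n(\alpha+o(1))$. Their combination with weights $\lambda_j$ has risk at least

$$
p_n\big[1-G(\bar z+\tfrac2n\mathbf 1)\big]=p_n(\gamma\alpha+o(1)).
$$

Thus a single smooth distribution exhibits the factor $\gamma-o(1)$ along a sequence $\varepsilon\to0$.

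## 6 Lower Bounds for the Solution of Problem (1.1)

For $k=m-1$, problem (1.1) is a convex program. With one variable less it is already intractable. The encoding of Boolean vectors along a parabola, used in the next proof, is an idea from Pardalos and Vavasis [9] and Matsui [7].

**THEOREM 3** *Fix $m\ge3$, $k=m-2$ and $0<\varepsilon\le1/2$. There is a distribution with a density, satisfying A.2 on $Z=[0,1]^m$, for which the following is NP-hard: given a polytope $X$ by rational inequalities and a rational affine map $g:X\to Z$, decide whether (1.1) is feasible.*

PROOF. With sums over $1\le i,j\le k+1$, let

$$
\Pi(z)=\Big(\sum_i z_i\Big)^2-k\sum_i z_i^2+2k\sum_i z_i=2\sum_{i<j}z_iz_j+\sum_i\big(2kz_i-(k-1)z_i^2\big),
$$

$$
F(z)=1-2\varepsilon+\varepsilon\Big[\frac{\Pi(z)}{(k+1)(2k+1)}+z_m\Big],\qquad z\in[0,1]^m .
$$

We have $F(\mathbf 1)=1$. By the second expression for $\Pi$, the function $F$ is the restriction of a mixture of product distribution functions with densities; variables absent from a term are placed in $[-1,0]$. By the first expression and the Cauchy–Schwarz inequality, $F$ is concave in every $k$ variables.

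Take a 3-SAT formula in $N$ variables. Let $X$ consist of the points with $x_i\in[0,1]$ and $y_{ij}\in[0,1]$, $i<j$, such that $y_{ij}\ge x_i+x_j-1$ and the literals of every clause sum to at least 1. A negated variable is read as $1-x_i$. With $b_i=4^{-i}$ put

$$
s=\sum_ib_ix_i,\qquad w=\sum_ib_i^2x_i+2\sum_{i<j}b_ib_jy_{ij}.
$$

Both lie in $[0,1]$. Take $g_1=\dots=g_{m-1}=s$ and $g_m=1-(w+2ks)/(2k+1)$. Then

$$
F(g)=1-\varepsilon+\varepsilon\,\frac{s^2-w}{2k+1}.
$$

A satisfying assignment, with $y_{ij}=x_ix_j$, has $w=s^2$ and is feasible.

Conversely, on $X$ we have

$$
x_ix_j-y_{ij}\le\min\{x_ix_j,\,(1-x_i)(1-x_j)\}\le x_i(1-x_i),
$$

and therefore

$$
w-s^2\ge\sum_ib_i\Big(b_i-2\sum_{j>i}b_j\Big)x_i(1-x_i)\ge\frac13\sum_ib_i^2x_i(1-x_i).
$$

So every feasible point has Boolean $x$, and this $x$ satisfies the formula. □

We next show that the order $\sqrt{m/k}$ limits, up to a logarithm, all methods that use few evaluations of the objective, whether or not they work with convex approximations. A *method with $Q$ evaluations* knows $F,g,X,\varepsilon$ completely and may use randomness and unlimited computation. It obtains $f$ and $\nabla f$ at no more than $Q$ adaptively chosen points and returns a point $\hat x\in X$. The device of hiding a random set from an oracle is standard; we follow [13].

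**THEOREM 4** *Let $Q\ge1$ and*

$$
L=8\big\lceil\log\big(3(Q+1)m/k\big)\big\rceil,\qquad r=\big\lfloor\sqrt{m/(kL)}\big\rfloor .
$$

*Suppose that $r\ge1$ and $\varepsilon\le1/r$, and put $N=Lr$. There are $F$ and an affine $g$ on $X=[0,1]^N$, satisfying A.1 and A.2, with the following property. For every method with $Q$ evaluations there is a convex $f:X\to[0,1]$, with $(2/N)$-Lipschitz gradient, such that (1.1) has optimal value $0$ and, with probability at least $2/3$,*

$$
f(\hat x)>\frac k{32m}\qquad\text{or}\qquad1-F(g(\hat x))>\frac{r\varepsilon}{10}. \tag{6.1}
$$

PROOF. Take (3.1) with $N$ blocks of size $kr$ and $\alpha=\varepsilon/L$, and let $g(x)=z(x)$. By (3.2),

$$
1-F(g(x))=\frac\varepsilon L\sum_{j=1}^N\big[1-(1-x_j)^r\big]. \tag{6.2}
$$

Let $P_0\subset\mathbb R^N$ be defined by the inequalities

$$
\sum_{j\in S}x_j\ge L/4,\qquad S\subset\{1,\dots,N\},\quad|S|=N/2. \tag{6.3}
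$$

For a set $R$ of $L$ indices, define $P_R\supset P_0$ by keeping only the inequalities with $|S\cap R|\ge L/4$. Put

$$
f_0=\operatorname{dist}(\cdot,P_0)^2/N,\qquad f_R=\operatorname{dist}(\cdot,P_R)^2/N.
$$

These functions are convex with $(2/N)$-Lipschitz gradients. They are at most 1 on $X$, because $\mathbf 1\in P_0$. The indicator vector of $R$ lies in $P_R$ and has risk $\varepsilon$ by (6.2). Hence the optimal value for $f_R$ is 0.

Choose $R$ uniformly at random. By Hoeffding's inequality for sampling without replacement [5], a given inequality in (6.3) is discarded with probability at most $e^{-L/8}$.

Fix a point $x$, and let $\pi$ be its projection onto $P_0$. By Carathéodory's theorem, $\pi-x$ is a nonnegative combination of the normals of at most $N$ inequalities active at $\pi$. If these are all kept, then $\pi$ is also the projection of $x$ onto $P_R$. Thus $f_R$ and $f_0$ have the same value and gradient at $x$, except with probability at most $Ne^{-L/8}$.

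Fix the random choices of the method and run it on $f_0$. This determines at most $Q+1$ points, including the output $\hat x$. Since $N\le m/k$, we have $(Q+1)Ne^{-L/8}\le1/3$. So with probability at least $2/3$ over $R$, the run on $f_R$ is identical and $f_R(\hat x)=f_0(\hat x)$.

Suppose that $f_0(\hat x)\le k/(32m)$, which is at most $1/(32r^2)$. Then every $S$ of size $N/2$ satisfies

$$
\sum_{j\in S}\hat x_j\ge\frac L4-\sqrt{\frac N2}\sqrt{\frac N{32r^2}}=\frac L8 .
$$

Applying this to the $N/2$ smallest coordinates, we see that the other $N/2$ are at least $1/(4r)$. By (6.2), the risk is at least $\frac12r\varepsilon(1-e^{-1/4})>r\varepsilon/10$.

Thus (6.1) holds with probability at least $2/3$ over $R$ and the choices of the method. It then does so for some fixed $R$. □

**REMARK 4** Theorem 4 is sharp up to a factor of order $\sqrt L$. Under A.1 and A.2, Theorem 2 bounds the risk on the convex hull of the feasible set of (1.1) by $(c\sqrt{m/k}+3)\varepsilon$. For the objectives allowed in Theorem 4, gradient projection on this hull has error at most $1/Q$ after $Q$ steps. So $\lceil32m/k\rceil$ evaluations give the accuracy $k/(32m)$ at this risk. We count only evaluations of the objective and make no claim about the cost of the projections.

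## 7 Concave Marginals and the Nutrition Problem

In the nutrition problem of [10, Section 8], the distribution of each nutrient requirement is known but their dependence is not. This suggests replacing A.2 by an assumption on the marginals alone. A marginal distribution function is concave on any half-line where it has a nonincreasing density.

**THEOREM 5** *Suppose, instead of A.2, that the distribution function of each $\xi_i$ is concave on $I_i$. Then, for any dependence between the $\xi_i$,*

$$
1-F(z)\le\sqrt m\,\varepsilon\qquad\text{for all } z\in\operatorname{conv}D(\varepsilon).
$$

*Conversely, let $r=\lfloor\sqrt m\rfloor$, $\varepsilon\le\min(1/2,1/r)$ and $Z=[0,\infty)^m$. For some such distribution, the convex hull contains a point of risk $r\varepsilon$. For some distribution with standard normal marginals, it contains a point of risk at least $r\varepsilon/4$.*

PROOF. Let $\bar z=\sum_j\lambda_jz^j$ be a convex combination of points of $D(\varepsilon)$. Put

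$$
U_i(s)=\mathbf P(\xi_i>s),\qquad V_i=\{\xi_i>\bar z_i,\ \xi_l\le\bar z_l\text{ for } l<i\},\qquad w_i=\mathbf P(V_i).
$$

The functions $U_i$ are convex on $I_i$. The events $V_i$ are disjoint, $\sum_iw_i=1-F(\bar z)$, and $w_i\le U_i(\bar z_i)\le\varepsilon$.

For $z\in D(\varepsilon)$ let $d_i(z)=w_i+U_i(z_i)-U_i(\bar z_i)$, which is at most $\varepsilon$. The probability of $V_i\cap\{\xi_i>z_i\}$ equals $w_i$ if $z_i\le\bar z_i$, and is at least $\max(d_i(z),0)$ otherwise. In both cases it is at least $w_id_i(z)/\varepsilon$. These probabilities sum to at most $1-F(z)\le\varepsilon$, so

$$
\sum_iw_id_i(z)\le\varepsilon^2 .
$$

Convexity of $U_i$ gives $\sum_j\lambda_jd_i(z^j)\ge w_i$. Hence $\sum_iw_i^2\le\varepsilon^2$, and $\sum_iw_i\le\sqrt m\,\varepsilon$.

For the examples, take $r$ disjoint blocks $B_j$ of size $r$. In the first, let $A_1,\dots,A_r$ be disjoint events of probability $\varepsilon$. On $A_j$, let the $\xi_i$, $i\in B_j$, be uniform on $[0,1]$, coupled so that the events $\{\xi_i>1-1/r\}$ partition $A_j$. Let all other values be negative. Each point $z(e_j)$ has risk $\varepsilon$, and their average has risk $r\varepsilon$.

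In the second, let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define $0\le a<b$ by $\Phi(a)=1-\varepsilon$ and $\Phi(b)=1-\varepsilon/2$, and put $s=b-(b-a)/r$. The normal hazard rate is increasing, so $\phi(b)\ge\phi(a)/2$. Since $\phi$ decreases on $[a,b]$,

$$
\frac\varepsilon{4r}\le\Phi(b)-\Phi(s)\le\frac\varepsilon{2r}. \tag{7.1}
$$

Take disjoint events $A_0,\dots,A_r$ of probability $\varepsilon/2$. Choose standard normal variables with $\{\xi_i>b\}=A_0$ for all $i$, and $\{a<\xi_i\le b\}=A_j$ for $i\in B_j$. By the upper bound in (7.1), we can make the $r$ events $\{s<\xi_i\le b\}$, $i\in B_j$, disjoint inside $A_j$.

The point equal to $a$ on $B_j$ and to $b$ elsewhere has risk $\varepsilon$. The average of these $r$ points equals $s$ on every block. By the lower bound in (7.1), its risk is at least $r^2\varepsilon/(4r)=r\varepsilon/4$. □

If the nutrient requirements are jointly normal, the feasible set is convex at every level [11]. If only each requirement separately is normal and $\varepsilon\le\min(1/2,m^{-1/2})$, Theorem 5 shows that the worst-case loss of the best convex approximation has exact order $\sqrt m$.

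## References

[1] BORELL, C. (1975). Convex Set Functions in $d$-Space. *Periodica Mathematica Hungarica*, **6**, 111–136.

[2] CHLAMTÁČ, E., M. DINITZ, C. KONRAD, G. KORTSARZ and G. RABANCA (2016). The Densest $k$-Subhypergraph Problem. arXiv:1605.04284.

[3] FEIGE, U. (2009). On Maximizing Welfare When Utility Functions Are Subadditive. *SIAM Journal on Computing*, **39**, 122–142.

[4] HENRION, R. and C. STRUGAREK (2008). Convexity of Chance Constraints with Independent Random Variables. *Computational Optimization and Applications*, **41**, 263–276.

[5] HOEFFDING, W. (1963). Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, **58**, 13–30.

[6] LAGUEL, Y., W. VAN ACKOOIJ, J. MALICK and G. RAMALHO (2021). On the Convexity of Level-sets of Probability Functions. arXiv:2102.04052.

[7] MATSUI, T. (1996). NP-hardness of Linear Multiplicative Programming and Related Problems. *Journal of Global Optimization*, **9**, 113–119.

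[8] NEMIROVSKI, A. and A. SHAPIRO (2006). Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization*, **17**, 969–996.

[9] PARDALOS, P. M. and S. A. VAVASIS (1991). Quadratic Programming with One Negative Eigenvalue Is NP-hard. *Journal of Global Optimization*, **1**, 15–22.

[10] PRÉKOPA, A. (1970). On Probabilistic Constrained Programming. *Proceedings of the Princeton Symposium on Mathematical Programming*, Princeton University Press, 113–138.

[11] PRÉKOPA, A. (1971). Logarithmic Concave Measures with Application to Stochastic Programming. *Acta Scientiarum Mathematicarum (Szeged)*, **32**, 301–316.

[12] PRÉKOPA, A. (2001). On the Concavity of Multivariate Probability Distribution Functions. *Operations Research Letters*, **29**, 1–4.

[13] SVITKINA, Z. and L. FLEISCHER (2011). Submodular Approximation: Sampling-based Algorithms and Lower Bounds. *SIAM Journal on Computing*, **40**, 1715–1737.
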